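# A Short Proof of Linear Convergence for Preconditioned Functional Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned functional gradient flow (PFG) is a particle-based variational inference method whose velocity is a least-squares fit to the preconditioned Wasserstein gradient. Dong, Wang, Lin and Zhang (2023) proved that it converges linearly in KL divergence for log-Sobolev targets. This paper gives a simpler proof, which uses one elementary fact twice: a derivative vanishes at a minimum. Applied to time, this fact replaces the continuity equation and the integrations by parts that follow it. Applied to the scale of the velocity, it replaces the Cauchy–Schwarz and Young inequalities by an identity. The argument also doubles the exponent of the original theorem, and a Gaussian example shows that the new exponent is optimal.

## 1 Introduction

Particle-based variational inference (VI) samples from a density $p_*$ by transporting particles deterministically (Liu & Wang, 2016). Starting from $X_0\sim p_0$, a particle follows

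$$
dX_t=g_t(X_t)\,dt. \tag{1}
$$

The density $p_t$ of $X_t$ is compared with the target through

$$
D_{\mathrm{KL}}(t)=\mathrm{KL}(p_t\,\|\,p_*)=\int p_t\ln\frac{p_t}{p_*}\,dx. \tag{2}
$$

In PFG, $g_t$ is the best approximation of $H^{-1}\nabla\ln(p_*/p_t)$ in a function class $\mathcal F$, where $H$ is a preconditioner with largest eigenvalue $m$. Suppose that the relative squared error of this approximation is at most $\epsilon<1$ and that $p_*$ is $\mu$-log-Sobolev. The main theorem of Dong et al. (2023, Theorem 1) then states that

$$
\frac{dD_{\mathrm{KL}}(t)}{dt}\le-\frac{1-\epsilon}{2}\,\mathbb E_{p_t}\Big\|\nabla\ln\frac{p_t}{p_*}\Big\|^2_{H^{-1}},
\qquad
D_{\mathrm{KL}}(t)\le e^{-(1-\epsilon)\mu t/m}D_{\mathrm{KL}}(0). \tag{3}
$$

Their proof converts Eq. (1) into a PDE for $p_t$, differentiates Eq. (2) under the integral, and integrates by parts. It then splits $g_t$ into the exact direction and an error, and bounds the effect of the error by two successive inequalities.

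Both stages can be avoided. The function $s\mapsto\mathrm{KL}(p_s\|p_t)$ is smallest at $s=t$, which determines the derivative of $D_{\mathrm{KL}}$. The fitting error of $cg_t$ is smallest at $c=1$, which expresses that derivative exactly in terms of the fitting error.

**Contributions.** We prove Eq. (3) in three short steps (Appendix A.2), with no PDE and no auxiliary lemma. Both constants improve by a factor of two. We also show that the improved bounds are attained for every $\epsilon\in[0,1)$. The individual devices are classical, and Section 4 credits their sources.

## 2 Analysis

**Notations.** The matrix $H$ is symmetric positive definite, $\|x\|_H^2=x^\top Hx$, and $\|x\|$ is the Euclidean norm on $\mathbb R^d$. For vector fields $f,h$ we write

$$
\langle f,h\rangle_t=\mathbb E_{p_t}[f^\top Hh],\qquad |f|_t^2=\langle f,f\rangle_t,\qquad v_t=H^{-1}\nabla\ln\frac{p_*}{p_t}.
$$

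Thus $|v_t|_t^2$ is the expectation that appears in Eq. (3).

### 2.1 The Functional Gradient

The PFG velocity (Dong et al., 2023, Eq. (7)) is any minimizer

$$
g_t\in\operatorname*{arg\,min}_{f\in\mathcal F}\ |v_t-f|_t^2. \tag{4}
$$

In practice one minimizes a training loss that differs from half of this objective by a constant:

$$
\mathbb E_{p_t}\Big[\tfrac12\|f\|_H^2-\nabla\cdot f-f^\top\nabla\ln p_*\Big]=\tfrac12|v_t-f|_t^2-\tfrac12|v_t|_t^2. \tag{5}
$$

Our proof works with Eq. (4). Appendix A.1 verifies Eq. (5), so that either definition is covered.

As in the original theorem, the flow is taken as given. We read Eq. (1) in mean square. We take $D_{\mathrm{KL}}$ to be continuous for $t\ge0$ and differentiable for $t>0$, as the original statement and proof presuppose. Appendix B, which the main proof does not use, treats flows without this differentiability.

### 2.2 Convergence Analysis

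**Assumptions.** We use the following parts of the hypotheses of Dong et al., with their labels.

$[\mathbf A_1]$ (Scaling) If $f\in\mathcal F$ and $c\in\mathbb R$, then $cf\in\mathcal F$.

$[\mathbf A_2]$ ($L$-smoothness) The densities $p_*$ and $p_t$ are positive and have finite second moments. The gradients of their logarithms are $L$-Lipschitz.

$[\mathbf A_3]$ ($\epsilon$-approximation) There is $\epsilon\in[0,1)$ such that, for each $t>0$, some $f_t\in\mathcal F$ satisfies $|v_t-f_t|_t^2\le\epsilon|v_t|_t^2$.

$[\mathbf A_4]$ ($\mu$-log-Sobolev) There is $\mu>0$ such that every differentiable $h$ with $\mathbb E_{p_*}h^2=1$ satisfies $\mathbb E_{p_*}[h^2\ln h^2]\le\frac2\mu\mathbb E_{p_*}\|\nabla h\|^2$.

The original $[\mathbf A_1]$ also asks that $\mathcal F$ be closed, separate distributions and have regular tails. We do not need these conditions. The original $[\mathbf A_3]$ is written with $-v_t$, which is equivalent because $\mathcal F=-\mathcal F$.

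**Convergence rate.** Under these conditions we obtain the following bounds.

**Theorem 1.** *Assume $[\mathbf A_1]$–$[\mathbf A_4]$ and let $m=\lambda_{\max}(H)$. For every $t>0$,*

$$
\frac{dD_{\mathrm{KL}}(t)}{dt}=-|v_t|_t^2+|v_t-g_t|_t^2\le-(1-\epsilon)\,\mathbb E_{p_t}\Big\|\nabla\ln\frac{p_t}{p_*}\Big\|^2_{H^{-1}}, \tag{6}
$$

$$
D_{\mathrm{KL}}(t)\le e^{-2(1-\epsilon)\mu t/m}D_{\mathrm{KL}}(0). \tag{7}
$$

Theorem 1 implies both inequalities of Eq. (3). The equality in Eq. (6) says that restricting the velocity to $\mathcal F$ slows the descent by exactly the squared fitting error. The class need not be linear or convex. Since the proof treats each time separately, $H$ may also depend on $t$, provided $\lambda_{\max}(H)\le m$ throughout.

**Example 1.** *Let $d=2$, $H=I$, $p_*=\mathcal N(0,I)$ and $p_0=\mathcal N(e_1,I)$, so that $\mu=m=1$. For every $\epsilon\in[0,1)$ there are a class $\mathcal F$ and a PFG flow that satisfy all the original hypotheses and give equality in Eq. (6) and (7) at all times.*

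Example 1, verified in Appendix A.3, shows that the constants of Theorem 1 cannot be improved.

## 3 Comparison with the Original Proof

The two arguments share their last step and differ in the other two.

| Step | Dong et al. (2023, Appendices A.1 and A.5) | This paper |
|---|---|---|
| Derivative of KL | Continuity equation, differentiation of $p_t\ln(p_t/p_*)$ under the integral, integration by parts | $\mathrm{KL}(p_s\Vert p_t)$ is minimal at $s=t$ |
| Descent bound | Error splitting, Cauchy–Schwarz in dual norms, Young's inequality | The error of $cg_t$ is minimal at $c=1$ |
| Decay | Log-Sobolev inequality | Log-Sobolev inequality |
| Exponent | $(1-\epsilon)\mu/m$ | $2(1-\epsilon)\mu/m$ |

**No density evolution.** We never use $\partial_tp_t$, and no boundary terms arise in computing the derivative. The only expectation differentiated is that of a fixed function with Lipschitz gradient, and one Taylor bound justifies this.

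**No error estimate.** Together, the Cauchy–Schwarz and Young steps amount to dropping the last term of

$$
\langle v_t,g_t\rangle_t=\tfrac12|v_t|_t^2-\tfrac12|v_t-g_t|_t^2+\tfrac12|g_t|_t^2 .
$$

Our proof shows that $|g_t|_t^2=\langle v_t,g_t\rangle_t$. The dropped term is therefore exactly half of the dissipation, which explains the factor of two.

## 4 Related Works

**Functional Gradient Flows.** The algorithm, the hypotheses, Eq. (3) and Eq. (5) come from Dong et al. (2023), the closest work. Cheng et al. (2023) extend the method to other convex regularizers and analyze its discretization. In the quadratic case, their continuous-time descent bound has the same factor $\frac12$ as Eq. (3). Passing from a descent bound to exponential decay by the log-Sobolev inequality (Gross, 1975) is standard; see Vempala & Wibisono (2019).

**Boosting and Projected Flows.** For classes closed under scaling, the orthogonality of a least-squares fit to its residual is familiar in boosting. Condition $[\mathbf A_3]$ is the edge condition of Grubb & Bagnell (2011) with $\gamma^2=1-\epsilon$. Zozoulenko et al. (2026, Section 3.1) state the corresponding identities in a Hessian-weighted norm, and our second step applies this observation to PFG. Exact dissipation identities for Wasserstein flows projected onto linear spaces of velocities appear in Conforti et al. (2023) and Gonnella et al. (2026, Proposition 4.2).

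**Differentiating the KL Divergence.** The usual derivation goes through the continuity equation, as in Korba et al. (2020). Serré et al. (2024, Appendix B.6) avoid differentiating the density for Stein dynamics. Freezing the log-density ratio is the idea behind the path-derivative gradient of Roeder et al. (2017), which Yi & Liu (2023) relate to Wasserstein flows. We justify the freezing by a lower bound that touches the objective. The same device underlies the variational view of EM (Neal & Hinton, 1998) and the subdifferential chain rule of Ambrosio et al. (2005, Chapter 10).

## 5 Conclusion

The linear convergence of PFG follows from two first-order optimality conditions and the log-Sobolev inequality. The optimality conditions are identities, so the simpler argument also gives the optimal exponent. Like the original theorem, the result concerns the continuous-time population flow.

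## A Proofs

### A.1 Proof of Eq. (5)

Let $f$ be locally Lipschitz with $f\in L^2(p_t)$ and $\nabla\cdot f\in L^1(p_t)$, so that the training loss is defined. By $[\mathbf A_2]$, both $p_tf$ and its divergence are integrable, so the divergence has integral zero. This gives $\mathbb E_{p_t}[\nabla\cdot f]=-\mathbb E_{p_t}[f^\top\nabla\ln p_t]$. Both sides of Eq. (5) therefore equal $\frac12|f|_t^2-\langle v_t,f\rangle_t$. ∎

### A.2 Proof of Theorem 1

Fix $t>0$ and put $\varphi=\ln(p_t/p_*)$. By $[\mathbf A_2]$, $\nabla\varphi$ is $2L$-Lipschitz and all expectations below are finite.

**Step 1: vary the time.** For every $s$,

$$
D_{\mathrm{KL}}(s)-\mathbb E\,\varphi(X_s)=\mathrm{KL}(p_s\|p_t)\ge0, \tag{8}
$$

with equality at $s=t$. The derivative of the left side therefore vanishes at $s=t$, so

$$
\frac{dD_{\mathrm{KL}}(t)}{dt}=\mathbb E\big[\nabla\varphi(X_t)^\top g_t(X_t)\big]=-\langle v_t,g_t\rangle_t .
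$$

The chain rule for $\mathbb E\,\varphi(X_s)$ is valid because its Taylor remainder is bounded in absolute value by $L\,\mathbb E\|X_s-X_t\|^2=O(|s-t|^2)$.

**Step 2: vary the scale.** By $[\mathbf A_1]$ and Eq. (4), the quadratic $c\mapsto|v_t-cg_t|_t^2$ is minimal at $c=1$. Hence $|g_t|_t^2=\langle v_t,g_t\rangle_t$, and

$$
-\langle v_t,g_t\rangle_t=-|v_t|_t^2+|v_t-g_t|_t^2\le-(1-\epsilon)|v_t|_t^2 .
$$

The inequality holds because $g_t$ fits at least as well as the field $f_t$ of $[\mathbf A_3]$. This proves Eq. (6).

**Step 3: integrate.** Using $H^{-1}\succeq I/m$ and then $[\mathbf A_4]$ with $h=e^{\varphi/2}$, we get

$$
|v_t|_t^2\ge\frac1m\,\mathbb E_{p_t}\|\nabla\varphi\|^2\ge\frac{2\mu}{m}D_{\mathrm{KL}}(t).
$$

So $e^{2(1-\epsilon)\mu t/m}D_{\mathrm{KL}}(t)$ has nonpositive derivative, which proves Eq. (7). ∎

### A.3 Discussion of Example 1

Put $\kappa=1-\epsilon$ and choose $b\ge0$ with $1+2b^2=1/\kappa$. Let $R$ be the rotation of the plane with $Re_1=e_2$, and set $u_c(x)=-e_1+bR(x-ce_1)$. Let $\mathcal F$ consist of all real multiples of the fields in

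$$
K=\{u_c:0\le c\le1\}\ \cup\ \{e_2+h:\ h\text{ is 1-Lipschitz},\ \sup\|h\|\le\sqrt\kappa/2\}.
$$

**The class.** We check the original $[\mathbf A_1]$ in full.

- Scaling holds by construction, and $fp_*\to0$ at infinity because each $f$ grows at most linearly.
- For any density $q$ with finite second moment, $K$ is compact in $L^2(q)$ by Arzelà–Ascoli and dominated convergence. Since $0\notin K$, the class $\mathcal F$ is closed in $L^2(q)$.
- For densities $q\ne p$ as in $[\mathbf A_2]$, consider $S(f)=\mathbb E_q[\nabla\cdot f+f^\top\nabla\ln p]=\mathbb E_q[f^\top\nabla\ln(p/q)]$. This linear functional is nonzero at some smooth compactly supported $h$, which we scale so that $e_2+h\in K$. Then $S$ is positive at one of $\pm e_2,\ \pm(e_2+h)$, so $\mathcal F$ separates $q$ from $p$.

**The minimizer.** Suppose $p_t=\mathcal N(ae_1,I)$ with $0<a\le1$, so that $v_t=-ae_1$. The squared distance from $v_t$ to the line $\mathbb Rf$ is $a^2-\langle v_t,f\rangle_t^2/|f|_t^2$. For the two parts of $K$ we have

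$$
\langle v_t,u_c\rangle_t=a,\qquad |u_c|_t^2=\frac1\kappa+b^2(a-c)^2,
$$

$$
\langle v_t,e_2+h\rangle_t^2\le\frac{\kappa a^2}{4},\qquad |e_2+h|_t^2\ge\frac14 .
$$

The largest value of $\langle v_t,f\rangle_t^2/|f|_t^2$ is thus $\kappa a^2$, attained at $u_a$. Hence $g_t=\kappa a\,u_a$ solves Eq. (4), with squared error $\epsilon a^2=\epsilon|v_t|_t^2$.

**The flow.** Let $a_t=e^{-\kappa t}$, $Z\sim\mathcal N(0,I)$ and $X_t=a_te_1+e^{b(1-a_t)R}Z$. The matrix exponential is a rotation, so $p_t=\mathcal N(a_te_1,I)$. Differentiation gives $dX_t/dt=\kappa a_tu_{a_t}(X_t)$. This is therefore a PFG flow satisfying $[\mathbf A_2]$ and $[\mathbf A_3]$, and $[\mathbf A_4]$ with $\mu=1$ is the Gaussian log-Sobolev inequality (Gross, 1975). Finally,

$$
D_{\mathrm{KL}}(t)=\frac{a_t^2}{2}=e^{-2(1-\epsilon)t}D_{\mathrm{KL}}(0),\qquad \frac{dD_{\mathrm{KL}}(t)}{dt}=-(1-\epsilon)|v_t|_t^2 . \qquad ∎
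$$

## B More Discussions

**Differentiability in time.** The original proof takes differentiability for granted. Eq. (8) also lets us dispense with it. Keep $H$ fixed and write $\|Y\|_{L^2}^2=\mathbb E\|Y\|^2$. Besides $[\mathbf A_1]$–$[\mathbf A_4]$, suppose only that Eq. (1) holds in the usual integral sense:

$$
X_t=X_0+\int_0^tg_r(X_r)\,dr,\qquad\int_0^t\|g_r(X_r)\|_{L^2}\,dr<\infty\quad\text{for all }t.
$$

We claim that Eq. (7) still holds for all $t$, and that the upper bound in Eq. (6) holds wherever $dD_{\mathrm{KL}}/dt$ exists.

The curve $X_t$ is locally absolutely continuous in $L^2$, with derivative $g_t(X_t)$ for almost every $t$. Write $\varphi_t=\ln(p_t/p_*)$. Eq. (8) and the Taylor bound of Step 1 give

$$
D_{\mathrm{KL}}(t)-D_{\mathrm{KL}}(s)\le\|\nabla\varphi_t(X_t)\|_{L^2}\|X_s-X_t\|_{L^2}+L\|X_s-X_t\|_{L^2}^2. \tag{9}
$$

The score $\nabla\ln p_t(X_t)$ has mean zero, as one sees by taking $f$ constant in Appendix A.1. Subtracting the constant $\nabla\ln p_t(0)$ therefore cannot decrease its $L^2$ norm, which is thus at most $L\|X_t\|_{L^2}$. It follows that

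$$
\|\nabla\varphi_t(X_t)\|_{L^2}\le2L\|X_t\|_{L^2}+\|\nabla\ln p_*(0)\|,
$$

and the right side is locally bounded in $t$. Using Eq. (9) for both orders of $s$ and $t$, we obtain $|D_{\mathrm{KL}}(t)-D_{\mathrm{KL}}(s)|\le C_T\|X_t-X_s\|_{L^2}$ on each interval $[0,T]$. So $D_{\mathrm{KL}}$ is locally absolutely continuous. Appendix A.2 then applies at almost every time, and Eq. (7) follows for all $t$.

For the pointwise bound, Eq. (5) and the density of $C_c^\infty$ in $L^2(p_r)$ give

$$
|v_r|_r^2=\sup_{f\in C_c^\infty}\mathbb E\Big[\big(2\nabla\cdot f+2f^\top\nabla\ln p_*-\|f\|_H^2\big)(X_r)\Big].
$$

This is a supremum of continuous functions of $r$, so it is lower semicontinuous. Dividing

$$
D_{\mathrm{KL}}(t+\delta)-D_{\mathrm{KL}}(t)\le-(1-\epsilon)\int_t^{t+\delta}|v_r|_r^2\,dr
$$

by $\delta$ and letting $\delta\downarrow0$ proves the claim. ∎
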